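\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\GP}{\textsc{Gold Panning}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\umu}{\underline{\mu}}

\title{Square-Root Odds: A Short Proof of the\\ \GP{} Sample Complexity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A position-biased language model can search $N$ documents by reading them
repeatedly in adaptively chosen orders. The main theorem of Byerly and
Khashabi's \GP{} paper states that $O(\log N/\umu^2)$ rounds identify the
relevant document, provided its positions have average drift at least $\umu$.
We give a self-contained proof in two short steps. The first is an elementary
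estimate for a single position. The second applies Markov's inequality to $N$
variables of mean one. The proof needs no drift--noise decomposition, no
Azuma--Hoeffding inequality and no tuned exponent. It covers every adaptive
policy, allows arbitrary dependence within a round, and gives the stronger
bound $O(\log N/\umu)$.
\end{abstract}

\section{Introduction}

How reliably a language model notices a document depends on where the document
sits in its context. \GP{} \citep{byerly} models each position as a noisy
detector, keeps a belief about each document, and reorders the documents between
queries. Its main guarantee (Theorem~3.1 there) assumes bounded log-likelihood
ratios and average drift at least $\umu$ for the relevant document. It concludes
that $O(\log N/\umu+\log N/\umu^2)$ rounds identify that document with high
probability.

There are two established routes to guarantees of this kind.
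\textbf{Additive arguments}, including the original proof, write the log-odds as
drift plus noise and control the noise by the Azuma--Hoeffding inequality
\citep{hoeffding,azuma}. \textbf{Multiplicative arguments} follow a power of the
likelihood ratio \citep{chernoff52,walker,tsiligkaridis}. Their bounds come out
in terms of the overlap between two distributions, so an extra step is needed
when the hypothesis concerns drift.

We take the second route, using the \emph{square root} of the odds. For this
power the extra step follows from $\log u\le u-1$. Both ingredients are classical
(\S\ref{sec:related}). Our contribution is the short proof obtained by combining
them, with each derived in full.

\medskip\noindent\textbf{Contributions.}
(1) \textbf{Proof:} We prove the sample complexity theorem, including control of
all distractors, with Markov's inequality as the only tail bound.
(2) \textbf{Rate:} The same proof replaces $1/\umu^2$ by $1/\umu$, with explicit
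constants.
(3) \textbf{By-product:} A separate short argument removes the drift hypothesis
for the greedy policy, when citations are conditionally independent and the
initial order is random.

\section{The Detector Framework}
\label{sec:framework}

We recall the model of \citet{byerly}: first the detectors
(\S\ref{sec:positions}), then the beliefs (\S\ref{sec:beliefs}). Logarithms are
natural.

\subsection{Documents and Positions}
\label{sec:positions}

There are $N\ge2$ documents and $N$ positions. One document, $i$, is relevant,
and the documents $k\ne i$ are distractors. A document in position $j$ produces
an outcome $o\in\{0,1\}$ recording whether it is cited. The law of this outcome
is $P_j=\mathrm{Bernoulli}(\mathrm{TPR}_j)$ for the relevant document and
$Q_j=\mathrm{Bernoulli}(\mathrm{FPR}_j)$ for a distractor. Define
\[
\ell_j(o)=\log\frac{P_j(o)}{Q_j(o)},\qquad
\mu_j=\sum_o P_j(o)\,\ell_j(o)=\KL(P_j\|Q_j),\qquad
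\rho_j=\sum_o\sqrt{P_j(o)Q_j(o)}.
\]
We call $\mu_j$ the \emph{drift} of position $j$ and $\rho_j$ its \emph{overlap}
\citep{bhattacharyya}. As in the original theorem, we assume throughout that
$|\ell_j(o)|\le L$. An outcome impossible under both laws is omitted. Every
remaining outcome then has positive probability under both, and $\rho_j>0$.

\subsection{Actions, Observations, and Beliefs}
\label{sec:beliefs}

In round $t$, a policy chooses a permutation $\sigma_t$, places each document $k$
in position $\sigma_t(k)$, and sees the outcomes $O_{t,k}$. The policy may be
adaptive and randomized. Let $\F_{t-1}$ be generated by $\sigma_1,\dots,\sigma_t$
and the outcomes of rounds $1,\dots,t-1$. Conditionally on $\F_{t-1}$,
\begin{equation}
\label{eq:model}
O_{t,i}\sim P_{\sigma_t(i)},\qquad O_{t,k}\sim Q_{\sigma_t(k)}\quad(k\ne i).
\end{equation}
The original model also makes the outcomes within a round conditionally
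independent. Our main theorem does not need this.

Beliefs start at $1/2$ and are updated document by document with Bayes' rule. The
log-odds of document $k$ after $T$ rounds are therefore
\[
\lambda_{T,k}=\sum_{t=1}^T\ell_{\sigma_t(k)}(O_{t,k}).
\]
The selected document is the one with the highest belief, or equivalently the
largest $\lambda_{T,k}$.

\section{Theoretical Properties}
\label{sec:theory}

Fix an error probability $\delta\in(0,1)$ and put
\[
\Lambda=\log(N/\delta).
\]
We show that this single threshold separates the relevant document from all the
distractors. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Belief Separation and Sample Complexity}

\begin{theorem}[Sample Complexity]
\label{thm:main}
Suppose that $\sum_{t=1}^T\mu_{\sigma_t(i)}\ge\umu T$ almost surely, where
$\umu>0$, and that
\[
T\;\ge\;\frac{3(L+4)}{\umu}\,\log\frac N\delta .
\]
Then, with probability at least $1-\delta$,
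\begin{equation}
\label{eq:separation}
\max_{k\ne i}\lambda_{T,k}<\Lambda<\lambda_{T,i}.
\end{equation}
In particular, the relevant document has strictly the highest belief.
\end{theorem}

\noindent\textbf{Interpretation.}
This contains the original theorem. Every $\mu_j$ is at most $L$, so $\umu\le L$
and
\[
\frac{3(L+4)\Lambda}{\umu}
\;\le\;\frac{12\Lambda}{\umu}+\frac{3L^2\Lambda}{\umu^2}
\;\le\;\frac{(12L+3L^2)\Lambda}{\umu^2}.
\]
If $\delta$ is a constant, or $\delta=N^{-c}$ for a fixed $c>0$, then
$\Lambda=O(\log N)$. Treating $L$ as a constant, as the original does, we obtain
$O(\log N/\umu+\log N/\umu^2)=O(\log N/\umu^2)$ rounds.

The idea of the proof is as follows. A distractor's odds have mean one wherever
it is placed, so they are rarely large. The inverse square root of the relevant
document's odds shrinks on average by the factor $\rho_j$ at each visit to
position $j$. A position with substantial drift has overlap bounded away from
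one, so the drift hypothesis forces this shrinkage.

\subsection{Greedy Placement Without a Drift Hypothesis}

\citet{byerly} announce logarithmic round complexity for their greedy policy
\textsc{GP-Belief}, but their theorem takes the drift condition as an assumption.
The policy matches documents, in decreasing order of belief, to positions, in
decreasing order of $|J_j|$, where $J_j=\mathrm{TPR}_j-\mathrm{FPR}_j$. We break
ties by index. Square-root odds also give a direct guarantee for this policy.
It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Greedy Sample Complexity]
\label{prop:greedy}
Suppose that the outcomes within each round are conditionally independent given
$i$ and $\F_{t-1}$, and that $i$ is uniformly distributed. Let
$\gamma=\frac1N\sum_jJ_j^2>0$. If $T\ge3\Lambda/\gamma$, then \textsc{GP-Belief}
achieves \eqref{eq:separation} with probability at least $1-\delta$.
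\end{proposition}

\noindent\textbf{Interpretation.}
One random relabeling of the documents makes $i$ uniform, and $\gamma$ can be
read off the calibrated profile. The number of rounds is $O(\log N)$ whenever
$\gamma$ stays bounded away from zero, even if some positions carry no
information. The proposition does not assert that greedy placement beats random
placement.

\section{Comparison with the Original Proof}

\textbf{What the additive route needs.}
The original proof centers the log-odds, bounds the martingale increments,
invokes Azuma--Hoeffding, and checks a two-term horizon against a square-root
deviation. As written, it makes that check by an approximate substitution and
treats only the relevant document. Both points can be repaired, and we compare
with the repaired proof. That proof still rests on Azuma--Hoeffding, whose usual
derivation consists of Hoeffding's lemma, an exponential supermartingale,
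Markov's inequality and an optimization over the exponent.

\medskip\noindent\textbf{What is removed.}
We keep only a product of conditional means and Markov's inequality. One line of
algebra takes the place of Hoeffding's lemma. The centering, the optimization and
the comparison of drift with deviation all disappear. The relevant document and
the distractors are handled in the same step.

\medskip\noindent\textbf{Constants.}
The original appendix proposes the horizon
$2\Lambda/\umu+8L^2\log(1/\delta')/\umu^2$ for crossing an unspecified threshold
$\Lambda$ with failure probability $\delta'$. Take $\Lambda=\log(N/\delta)$ and
$\delta'=\delta/N$, which produces the two $\log N$ terms of the original theorem.
At this choice our horizon is never longer. To see this, recall Hoeffding's lemma
in the form $\E e^{\E X-X}\le e^{L^2/2}$ for $|X|\le L$ \citep{hoeffding}; we use
it only for this comparison. Under $P_j$, the variable $X=\ell_j$ has
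$\E e^{-X}=1$, so $\mu_j\le L^2/2$. Hence $\umu\le\min(L,L^2/2)$, and
\[
\frac{3(L+4)\Lambda}{\umu}
=\frac{2\Lambda}{\umu}+\frac{(3L\umu+10\umu)\Lambda}{\umu^2}
\le\frac{2\Lambda}{\umu}+\frac{8L^2\Lambda}{\umu^2}.
\]

\section{Related Work}
\label{sec:related}

\noindent\textbf{Powers of likelihood ratios.}
Controlling false alarms by a likelihood ratio of mean one goes back to
\citet{ville}. Square roots and other fractional powers appear in
\citet{kakutani} and \citet{chernoff52}, and \citet{walker} uses square-root
martingales to prove Bayesian consistency. Two recent papers are closest to our
second step. \citet[Remark~4.4]{forre} normalizes a negative power of a test
supermartingale by predictable moment bounds; our variable $W_i$ is an instance
of this construction. \citet{tsiligkaridis} bounds the identification error of
arbitrary adaptive policies by the pairwise Chernoff information collected along
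the trajectory, for conditionally independent sensors. Here the hypothesis
concerns the KL drift of one document, and a common threshold makes independence
within a round unnecessary.

\medskip\noindent\textbf{Drift and overlap.}
For bounded likelihood ratios, KL divergence is known to be at most a multiple of
the squared Hellinger distance $2-2\rho_j$; see \citet[Lemma~4.4]{birge} and
\citet[(7.6)]{birgemassart}. \citet{kaji} gives the history and extensions, and
\citet[Fact~1]{chen} obtain the multiple $L+2$. Our first step is this inequality
with the multiple $L+4$. Symmetrizing the divergence costs a little in the
constant and lets us prove it by algebra.

\medskip\noindent\textbf{Active search.}
Adaptive choice of experiments originates with \citet{chernoff59}.
\citet{nitinawarat} study error exponents for controlled sensing, and
\citet{cohen} study the search for one anomalous process. These works seek
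asymptotically optimal policies. Theorem~\ref{thm:main} is a finite-horizon bound
for any policy that meets the drift condition.

\section{Conclusion}

The sample complexity theorem for \GP{} follows from one inequality between drift
and overlap, together with Markov's inequality. The argument uses the fact that
the updates are log-likelihood ratios, where Azuma--Hoeffding uses only their
mean and range. This both shortens the proof and saves a factor of $1/\umu$.

\section*{Impact Statement}

These results concern the detector model of \S\ref{sec:framework} with correctly
calibrated rates. We report no experiments and make no claim about how closely a
deployed language model follows that model.

\appendix

\section{Proofs}
\label{app:proofs}

\textbf{Setup and notation.}
We keep $\Lambda=\log(N/\delta)$. Since $e^{\ell_j}=P_j/Q_j$, we have
\begin{equation}
\label{eq:moments}
\E_{Q_j}\,e^{\ell_j}=1,\qquad
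\E_{P_j}\,e^{-\ell_j/2}=\E_{Q_j}\,e^{\ell_j/2}=\rho_j .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main} (Sample Complexity)}

\begin{proof}
\textbf{Step 1: One position.}
Fix $j$ and $o$. Let $a\ge b>0$ be the numbers $\sqrt{P_j(o)}$ and
$\sqrt{Q_j(o)}$ in decreasing order, and let $x=|\ell_j(o)|=2\log(a/b)$. Then
$x\le L$, and $\log u\le u-1$ gives $bx\le2(a-b)$. Hence
\[
\bigl(P_j(o)-Q_j(o)\bigr)\ell_j(o)
=(a^2-b^2)\,x
=(a-b)^2x+2(a-b)\,bx
\le(L+4)(a-b)^2 .
\]
Sum over $o$. The left side becomes $\mu_j+\KL(Q_j\|P_j)\ge\mu_j$, and the right
side becomes $(L+4)(2-2\rho_j)$. Therefore
\begin{equation}
\label{eq:overlap}
\rho_j\le1-\frac{\mu_j}{2L+8}\le\exp\Bigl(-\frac{\mu_j}{2L+8}\Bigr).
\end{equation}

\noindent\textbf{Step 2: All rounds.}
Define the $N$ positive variables
\[
W_k=e^{\lambda_{T,k}}\quad(k\ne i),\qquad
W_i=\frac{e^{-\lambda_{T,i}/2}}{\prod_{t=1}^T\rho_{\sigma_t(i)}} .
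\]
Each is a product of one factor per round. By \eqref{eq:model} and
\eqref{eq:moments}, the factor for round $t$ has mean one given $\F_{t-1}$, so
each product has mean one. By Markov's inequality and a union bound, all $N$
variables are below $e^\Lambda=N/\delta$ with probability at least $1-\delta$.

On that event $\lambda_{T,k}<\Lambda$ for every $k\ne i$. Also, by
\eqref{eq:overlap} and the two hypotheses,
\[
e^{-\lambda_{T,i}/2}
=W_i\prod_{t=1}^T\rho_{\sigma_t(i)}
<\exp\Bigl(\Lambda-\frac{\umu T}{2L+8}\Bigr)
\le e^{-\Lambda/2},
\]
so $\lambda_{T,i}>\Lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:greedy} (Greedy Sample Complexity)}

\begin{proof}
Write $\E_m$ for expectation when document $m$ is the relevant one, and $\E_0$ for
expectation when the same policy runs on $N$ conditionally independent
distractors. The assignments are determined by past outcomes. By conditional
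independence, the probability of any $T$-round transcript in the first case is
$e^{\lambda_{T,m}}$ times its probability in the second. Put
$S_t=\frac1N\sum_k e^{\lambda_{t,k}/2}$, so that $S_0=1$. Since $i$ is uniform,
\[
\E\,e^{-\lambda_{T,i}/2}
=\frac1N\sum_{m=1}^N\E_m\,e^{-\lambda_{T,m}/2}
=\E_0\,S_T .
\]

Factoring $P_j-Q_j=(\sqrt{P_j}-\sqrt{Q_j})(\sqrt{P_j}+\sqrt{Q_j})$ and applying
Cauchy--Schwarz gives
\[
2|J_j|=\sum_o|P_j(o)-Q_j(o)|\le\sqrt{(2-2\rho_j)(2+2\rho_j)} .
\]
Thus $\rho_j\le\sqrt{1-J_j^2}\le1-J_j^2/2$. By \eqref{eq:moments},
\[
\E_0[S_t\mid\F_{t-1}]
\le\frac1N\sum_k e^{\lambda_{t-1,k}/2}\Bigl(1-\tfrac12J_{\sigma_t(k)}^2\Bigr)
\le\Bigl(1-\frac\gamma2\Bigr)S_{t-1}.
\]
The last step is Chebyshev's sum inequality: for two oppositely ordered
sequences, the mean of the products is at most the product of the means. It
applies because \textsc{GP-Belief} pairs larger log-odds with larger $|J_j|$.

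Iterating gives $\E_0S_T\le e^{-\gamma T/2}\le e^{-3\Lambda/2}$. By Markov's
inequality,
\[
\Pr(\lambda_{T,i}\le\Lambda)\le e^{\Lambda/2}\,\E_0S_T\le\delta/N .
\]
As in Step~2 above, given $i$, each of the $N-1$ distractors has
$\lambda_{T,k}\ge\Lambda$ with probability at most $\delta/N$. A union bound
gives \eqref{eq:separation} with probability at least $1-\delta$.
\end{proof}

\end{document}
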